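# Minimax Rates for Multivariate Expectile Regression on Functional Data and the Modulus of Convexity of the Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mohammedi, Bouzebda and Laksaci studied the kernel estimator of a scalar conditional expectile given a functional predictor. They proposed extending their results to the multivariate expectile built from an arbitrary norm on $\mathbb R^m$. We determine how far the convergence rate extends, for independent observations, bounded responses and a Hölder condition of order $k\le 1$. Unless the norm is monotone and strictly convex on the positive cone, no estimator is uniformly consistent. For every other norm and every positive small ball function $\phi_x$, we express the pointwise minimax rate in fixed dimension through a modulus of convexity, and we show that the kernel estimator attains it. The scalar rate survives exactly when this modulus is quadratic. For the $\ell_q$ norm with $2<q<\infty$ and fixed $m\ge2$, the usual bound $h^k+(n\phi_x(h))^{-1/2}$ has to be replaced by $h^{k/(q-1)}+(n\phi_x(h))^{-1/q}$. For these norms we also find the minimax rate uniformly in $m$; it has three regimes.

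*Keywords:* Functional data, Kernel estimator, Minimax lower bound, Modulus of convexity, Multivariate expectiles, Small ball probability.

*MSC:* 62G08, 62C20, 62R10, 46B20.

## 1. Introduction

Expectiles [16] are risk measures defined by an asymmetric least squares criterion. For a vector of risks $Y\in\mathbb R^m$, [14] fix a level $p\in(0,1)$ and a norm $\|\cdot\|$, and call multivariate expectile any minimizer of $t\mapsto\mathbb E\rho(Y-t)$, where
$$\rho(v)=p\|v_+\|^2+(1-p)\|v_-\|^2 \tag{1}$$
and positive and negative parts are taken coordinatewise. The Euclidean norm returns the vector of marginal expectiles. Another norm is therefore needed if the risk measure is to reflect dependence between the risks.

For a scalar response and a functional predictor, [15] proved that the kernel expectile estimator is consistent and asymptotically normal. Its bias has order $h^k$ and its fluctuation has order $(n\phi_x(h))^{-1/2}$, as in functional mean regression [7]. Lower bounds for related scalar problems are given in [4, 13]. Section 5 of [15] proposes extending the theory to the score (1) with an arbitrary norm. We study the extension of the rate.

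The closest work is [6], which estimates $\ell_1$ expectiles with a functional covariate at extreme levels, under regular variation. We know of no minimax bound at a fixed level. The problem also resembles the estimation of Fréchet means, for which [1, 20] derive upper bounds from growth and entropy conditions, and [21] studies uniqueness under polytope norms. In stochastic convex optimization, a criterion that grows like the $q$th power of the distance gives an error of order $N^{-1/(2q-2)}$ from $N$ noisy gradients [9, 18]. For the score (1) in fixed dimension, the right order turns out to be $N^{-1/q}$, which is smaller when $q>2$.

For independent observations with bounded responses, under the multivariate form of the Hölder condition of [15], we obtain three results.

- We identify the norms for which no estimator is uniformly consistent. When $m\ge 2$, they include $\ell_1$, $\ell_\infty$, and every quadratic norm whose matrix has a negative entry.
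- For all other norms, we prove a lower bound in terms of a modulus of convexity. The kernel estimator attains it in every fixed dimension.
- For the $\ell_q$ norms, $1<q<\infty$, we find the minimax risk up to constants that do not depend on the dimension.

Two known ideas enter the upper bounds. The first is that an exp-concave loss is curved in the direction of its own gradient [8]. This gives excess risks of order $m/N$ under smoothness or structural conditions [10, 17]. We prove the version we need, without such conditions, through an offset process in the spirit of [12]. The second idea is leave-one-out stability [3]. The lower bounds use the methods of Le Cam and Assouad [22], and the main work lies in constructing the least favourable laws.

Section 2 describes the model and Section 3 states the results. Section 4 discusses the choice of the norm, and Section 5 lists open questions. The proofs are in Section 6, and the classical tools they use are recalled in the Appendix.

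## 2. Model and estimators

### 2.1. The multivariate conditional expectile

For a finite measure $Q$ with bounded support, put
$$\Psi_Q^\pm(t)=\int\|(y-t)_\pm\|^2\,Q(dy),\qquad \Psi_Q=p\Psi_Q^++(1-p)\Psi_Q^- .$$
An *expectile* of $Q$ is a minimizer of $\Psi_Q$. Expectiles commute with dilations and do not change when $Q$ is normalized. With $\bar p=p(1-p)$, the Cauchy–Schwarz inequality gives
$$p\alpha^2+(1-p)\beta^2\ge\bar p\,(\alpha+\beta)^2,\qquad\text{hence}\qquad \rho(v)\ge\bar p\|v\|^2. \tag{2}$$
Comparison with $t=0$ then shows that every expectile of a law on the closed unit ball lies in
$$T=\{t:\|t\|\le R\},\qquad R=1+\bar p^{-1/2}\sup_{\|v\|\le1}\|v_+\| .$$

Let $(\mathcal F,d)$ be a semi-metric space, and fix $x\in\mathcal F$ with $d(x,\cdot)$ measurable. We observe independent copies $(X_i,Y_i)$, $1\le i\le n$, of a pair $(X,Y)\in\mathcal F\times\mathbb R^m$. The law of $X$ is arbitrary and fixed. A *model* is a Markov kernel $(Q_z)_{z\in\mathcal F}$ giving the law of $Y$ given $X=z$. The target $\theta=\theta(p;x)$ is the expectile of $Q_x$.

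### 2.2. Nonparametric estimation

Given a kernel $K$ and a bandwidth $h>0$, the multivariate version of the estimator of [15] is
$$\widehat\theta_{n,h}\in\arg\min_{t\in\mathbb R^m}\sum_{i=1}^nW_i\,\rho(Y_i-t),\qquad W_i=\frac{K(d(x,X_i)/h)}{\sum_{j}K(d(x,X_j)/h)} . \tag{3}$$
We set $\widehat\theta_{n,h}=0$ when the denominator vanishes.

### 2.3. Hypotheses and notation

Fix $k\in(0,1]$ and $L>0$.

**(H1)** Every $Q_z$ is carried by the closed unit ball, and $Q_x$ has a unique expectile.

**(H2)** For all $z,z'\in\mathcal F$ and both signs, $\Psi^\pm_{Q_z}-\Psi^\pm_{Q_{z'}}$ is Lipschitz on $T$ with constant $L\,d(z,z')^k$.

**(H3)** $\phi_x(h):=\mathbb P(d(x,X)\le h)>0$ for all $h>0$.

**(H4)** $K$ is measurable, vanishes outside $[0,1]$, and lies between two positive constants on $[0,1]$.

We assume (H3) and (H4) throughout and write $N_h=n\phi_x(h)$. Let $\mathcal M$ be the class of models satisfying (H1) and (H2). The minimax risk and the risk of the best kernel estimator are
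$$\mathcal R_n=\inf_{\widetilde\theta}\sup_{\mathcal M}\mathbb E\|\widetilde\theta-\theta\|,\qquad \mathcal K_n=\inf_{h>0}\sup_{\mathcal M}\mathbb E\|\widehat\theta_{n,h}-\theta\| .$$
The estimators $\widetilde\theta$ may use the law of $X$.

The norm is *monotone* if $0\le a\le b$ implies $\|a\|\le\|b\|$. It is a *lattice norm* if $|a|\le|b|$ implies $\|a\|\le\|b\|$. For $\epsilon\in[0,1]$, define the modulus of convexity
$$\Delta(\epsilon)=\min\{\Gamma(a,b):\ a,b\ge0,\ \|a\|,\|b\|\le1,\ \|a-b\|\ge\epsilon\}, \tag{4}$$
where $\Gamma(a,b)=\frac12\|a\|^2+\frac12\|b\|^2-\|\frac{a+b}2\|^2$. Put $\omega(\epsilon)=\Delta(\epsilon)/\epsilon$ and $\omega(0)=0$. Taking $b=0$ gives the first inequality below, and scaling $(a,b)$ gives the second:
$$\Delta(\epsilon)\le\epsilon^2/4,\qquad \Delta(\lambda\epsilon)\le\lambda^2\Delta(\epsilon)\quad(0\le\lambda\le1). \tag{5}$$
We call the norm *admissible* if it is monotone and $\Delta>0$ on $(0,1]$. The second condition says that $\|\cdot\|^2$ is strictly convex on the positive cone.

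Unless stated otherwise, the positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $p,k,L,K$.

**Some comments**

- For $m=1$, the derivatives of $\Psi^-_{Q_z}$ and $\Psi^+_{Q_z}$ are $2G^1(\cdot;z)$ and $-2G^2(\cdot;z)$ in the notation of [15]. So (H2) is the Hölder condition in their (A1), with $k_1=k_2=k$, imposed on $T$.
- If the norm is monotone, then $v\mapsto\|\,|v|\,\|$ is a lattice norm with the same score, the same expectiles and the same estimator. We always take an admissible norm in this lattice form. Then $R=1+\bar p^{-1/2}$.

## 3. Main results

### 3.1. General norms

**Theorem 1.** *If the norm is not admissible, then some law on the unit ball has two distinct expectiles, and $\inf_n\mathcal R_n>0$. This lower bound already holds over the models of $\mathcal M$ in which $Y$ is independent of $X$.*

For admissible norms, we begin with a finite-sample bound for the estimator (3).

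**Proposition 1.** *Let the norm be admissible. Then every law with bounded support has a unique expectile. For every model in $\mathcal M$, every $h>0$ and every $\epsilon\in(0,1]$,*
$$\mathbb E\|\widehat\theta_{n,h}-\theta\|\le C\epsilon\left(1+\frac{h^k}{\omega(\epsilon)}+\sqrt{\frac m{N_h\Delta(\epsilon)}}\right), \tag{6}$$
$$\mathbb E\|\widehat\theta_{n,h}-\theta\|\le C\epsilon\left(1+\frac{h^k+B_h}{\omega(\epsilon)}\right). \tag{7}$$
*Here $B_h=\gamma+\gamma/(N_h\Delta(\gamma))$ for any $\gamma\in(0,1]$. For the $\ell_q$ norm with $2\le q<\infty$, one may also take $B_h=m^{1/2-1/q}N_h^{-1/2}$.*

Put $h(\epsilon)=\omega(\epsilon)^{1/k}$. With the convention $\inf\emptyset=1$, define
$$\epsilon_n=\inf\{\epsilon\in(0,1]:N_{h(\epsilon)}\,\Delta(\epsilon)\ge1\},\qquad \bar\epsilon_n=\inf\{\epsilon\in(0,1]:N_{h(\epsilon)}\,\Delta(\omega(\epsilon))\ge1\}. \tag{8}$$
For an admissible norm, the two products in (8) are positive and nondecreasing in $\epsilon$, and both sequences tend to zero.

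**Theorem 2.** *For every admissible norm and all $m,n\ge1$,*
$$c\,\epsilon_n\le\mathcal R_n\le\mathcal K_n\le C\min\{\sqrt m\,\epsilon_n,\ \bar\epsilon_n\}. \tag{9}$$
*In particular, in fixed dimension $\epsilon_n$ is the minimax rate, and the kernel estimator attains it.*

We compare this with the scalar rate $s_n=\min\{1,\inf_{h>0}(h^k+N_h^{-1/2})\}$. By (5), the limit $\Delta_0=\lim_{\epsilon\downarrow0}\Delta(\epsilon)/\epsilon^2$ exists.

**Corollary 1.** *Let the norm be admissible. If $\Delta_0>0$, then $\mathcal R_n\asymp\mathcal K_n\asymp s_n$, with constants that depend on the norm and on $m$ only through $\Delta_0$. If $\Delta_0=0$, then $\mathcal R_n/s_n\to\infty$.*

All proofs are given in Section 6.

### 3.2. The $\ell_q$ norms in every dimension

For $1<q\le2$, Appendix 7.4 gives $\Delta_0\ge(q-1)/4$, so the scalar rate holds uniformly in $m$. For $2<q<\infty$, put
$$r_m(N)=\min\left\{\Big(\frac mN\Big)^{\frac1q},\ \Big(\frac{m^{1-2/q}}N\Big)^{\frac1{2(q-1)}},\ N^{-\frac1{q(q-1)}}\right\}. \tag{10}$$
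For $N\ge1$, the minimum is the first term when $m\le N^{1-2/q}$, the second when $N^{1-2/q}\le m\le N$, and the third when $m\ge N$.

**Theorem 3.** *For the $\ell_q$ norm with $2<q<\infty$, and all $m\ge2$ and $n\ge1$,*
$$\mathcal R_n\asymp\mathcal K_n\asymp\min\Big\{1,\ \inf_{h>0}\big(h^{k/(q-1)}+r_m(N_h)\big)\Big\},$$
*with constants depending only on $p,k,L,K,q$.*

**Remark 1.**

- For these norms $\Delta(\epsilon)\asymp\epsilon^q$; see (17). The rate has order $\epsilon_n$ for bounded $m$ and order $\bar\epsilon_n$ for $m\ge n$. So both dimension-free bounds in (9) are attained.
- The laws used for the lower bounds of Theorems 2 and 3 are finitely supported only for convenience. They can be convolved with one smooth density of very small support and then contracted by $1/2$. This does not increase divergences, changes the constant in (H2) by a bounded factor, and keeps the expectiles separated.

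### 3.3. Application to confidence regions

The intervals of [15] have length of order $N_h^{-1/2}$. For vector responses, uniformly valid regions obey the following bound.

**Corollary 2.** *Let the norm be admissible. If a confidence region covers $\theta$ with probability at least $0.9$ under every model of $\mathcal M$, then under some model of $\mathcal M$ its diameter is at least $c\,\epsilon_n$ with probability at least $0.3$.*

## 4. On the choice of the norm

### 4.1. Examples

The table gives the order of $\mathcal R_n$ for two standard behaviours of $\phi_x(h)$ as $h\to0$, with $\upsilon>0$ and $m\ge2$.

| Norm | $\phi_x(h)\asymp h^\upsilon$ | $\log(1/\phi_x(h))\asymp h^{-\upsilon}$ |
|---|---|---|
| $\ell_q$, $1<q\le2$, any $m$ | $n^{-k/(2k+\upsilon)}$ | $(\log n)^{-k/\upsilon}$ |
| $\ell_q$, $2<q<\infty$, $m$ fixed | $n^{-k/(qk+(q-1)\upsilon)}$ | $(\log n)^{-k/((q-1)\upsilon)}$ |
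| $\ell_q$, $2<q<\infty$, $m\ge n$ | $n^{-k/((q-1)(qk+\upsilon))}$ | $(\log n)^{-k/((q-1)\upsilon)}$ |
| $\ell_1$ or $\ell_\infty$ | $1$ | $1$ |

The last row holds because $\Gamma(e_1,e_2)=0$ for $\ell_1$ and $\Gamma(e_1,e_1+e_2)=0$ for $\ell_\infty$.

The matrix expectiles of [14] use $\|v\|^2=v^\top\Sigma v$. Let $\Sigma$ be fixed and positive definite. If its entries are nonnegative, the norm is monotone and $\Gamma(a,b)=\frac14(a-b)^\top\Sigma(a-b)$ on the positive cone, so the scalar rate holds. If some $\Sigma_{ij}<0$, then $\|e_i+se_j\|<\|e_i\|$ for small $s>0$, and Theorem 1 applies. An example is the inverse of a $2\times2$ correlation matrix with positive correlation.

Strict convexity of the score is asserted for general norms in Section 2 of the arXiv version of [14], and for $\ell_1$ in [6]. Theorem 1 shows that uniqueness requires an assumption on the norm or on the law.

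### 4.2. Recovering the scalar rate

In fixed dimension, the slow rates for admissible norms come from nearly singular laws. A bound on the conditional densities, which the scalar theory does not need, removes them.

**Proposition 2.** *Let the norm be admissible, and consider the models of $\mathcal M$ in which every $Q_z$ has a Lebesgue density bounded by $D$. Then $\mathbb E\|\widehat\theta_{n,h}-\theta\|\le C(h^k+N_h^{-1/2})$, where $C$ also depends on $D$, $m$ and the norm.*

## 5. Conclusion and perspectives

Under (H1)–(H4), the scalar rate extends to the score (1) exactly when the norm is monotone and has a quadratic modulus of convexity. For the other admissible norms, in fixed dimension, no estimator avoids the loss suffered by the kernel estimator.

Our results concern worst-case risks and do not give the limit distribution under a fixed model. The optimal bandwidth depends on $k$ and $\phi_x$, and we do not study its data-driven choice. For a general norm in growing dimension, we do not know where $\mathcal R_n$ lies between the two sides of (9).

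## 6. Demonstration of the results

We write $\|\cdot\|_*$ for the dual norm. For $v\ge0$, let $\mu_v=(1-p)\delta_v+p\delta_{-v}$. If the norm is monotone, then $(v-t)_++(v+t)_+\ge2v$ gives
$$\Psi_{\mu_v}(t)\ge\bar p\big(\|(v-t)_+\|^2+\|(v+t)_+\|^2\big)\ge2\bar p\|v\|^2=\Psi_{\mu_v}(0).$$
The first inequality is an equality when $v\pm t\ge0$. Therefore
$$0\text{ minimizes }\Psi_{\mu_v},\qquad \Psi_{\mu_v}(t)-\Psi_{\mu_v}(0)=2\bar p\,\Gamma(v+t,v-t)\quad\text{if }v\pm t\ge0. \tag{11}$$

**Proof of Theorem 1.** We first find a measure with two expectiles. If the norm is monotone but not admissible, there are distinct $a,b\ge0$ with $\Gamma(a,b)=0$. By (11), both $0$ and $(a-b)/2$ are expectiles of $\mu_{(a+b)/2}$.

Suppose now that the norm is not monotone. Then there are $v\ge0$, an index $j$ with $v_j=0$, and $s>0$ such that $\|v+se_j\|<\|v\|$. Indeed, otherwise each of these convex functions of $s$ would be nondecreasing on $[0,\infty)$, and the norm would be monotone.

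By convexity, $s\mapsto\rho(v+se_j)$ has a negative right derivative at $0$. The function $s\mapsto\rho(v-se_j)=\rho(v)+(1-p)s^2\|e_j\|^2$ has right derivative $0$. The sum of these two derivatives is negative, and it does not change when a differentiable function is added to $\rho$. Hence $-v$ cannot minimize $t\mapsto H(t)+\eta\rho(-t)$ if $H$ is differentiable and $\eta>0$.

Let $Q$ have a smooth density with compact support, so that $\Psi_Q$ is differentiable. By (2), we can choose $r$ such that $\Psi_Q(t)>\Psi_Q(0)+1$ for $\|t\|>r$. Let $B=\{b:\|b+v\|\le r\}$, and choose $\eta>0$ such that $\eta\rho(-b)\le1$ on $B$. For $b\in B$, the function
$$t\mapsto\Psi_Q(t-b)+\eta\rho(-t)$$
is the criterion of a translate of $Q$ plus $\eta\delta_0$. Comparison with $t=b$ shows that its minimizers satisfy $\|t-b\|\le r$.

Suppose the minimizer $t(b)$ were unique for every $b\in B$. It would then be continuous in $b$, and $b\mapsto-v+b-t(b)$ would map $B$ into itself. Brouwer's theorem would give a point $b$ with $t(b)=-v$, which we have excluded.

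In both cases, normalization and dilation give a law $P$ on the unit ball with two expectiles $t_0\ne t_1$ in the unit ball. For $0<\lambda<1$, the law $(1-\lambda)P+\lambda\delta_{t_i}$ has the unique expectile $t_i$. Take it as $Q_z$ for all $z$. The two resulting models belong to $\mathcal M$, and their sample laws are within $n\lambda$ in total variation. Letting $\lambda\to0$ in Appendix 7.3 gives $\mathcal R_n\ge\|t_0-t_1\|/2$. □

From now on, the norm is an admissible lattice norm. By (5), for $s\in[0,1]$ and $\epsilon\in(0,1]$,
$$s\le\epsilon\Big(1+\sqrt{\Delta(s)/\Delta(\epsilon)}\Big),\qquad s\le\epsilon\big(1+\omega(s)/\omega(\epsilon)\big). \tag{12}$$

**Proof of Proposition 1.** We use three lemmas, proved below. Put $c_1=1/(2R+2)$.

**Lemma 1.** *The function $\rho$ is convex, and $\rho\le\|\cdot\|^2$. There is $c_2=c_2(p)>0$ such that, for $\|a\|,\|b\|\le R+1$ and $\xi\in\partial\rho(a)$, we have $\|\xi\|_*\le2\|a\|$ and*
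$$\tfrac12\rho(a)+\tfrac12\rho(b)-\rho\big(\tfrac{a+b}2\big)\ge\Delta(c_1\|a-b\|), \tag{13}$$
$$\rho(b)-\rho(a)-\langle\xi,b-a\rangle\ge\Delta(c_1\|a-b\|)+c_2\langle\xi,b-a\rangle^2. \tag{14}$$

In the next two lemmas, the $\xi_i$ are independent random vectors with $\|\xi_i\|_*\le2R+2$. The $W_i$ are deterministic positive weights with sum $1$ and maximum $W$, and $\bar\xi=\sum W_i\xi_i$ has mean zero. We put $V(u)=\sum W_i\,\mathbb E\langle\xi_i,u\rangle^2$ and
$$Z=\sup_{\|u\|\le2R}\Big\{\langle\bar\xi,u\rangle-c_2\sum W_i\langle\xi_i,u\rangle^2+\frac{c_2}2V(u)\Big\}\ge0 .$$

**Lemma 2.** $\mathbb E\sqrt Z\le C\sqrt{mW}$.

**Lemma 3.** *For $\gamma\in(0,1]$, $\mathbb E\|\bar\xi\|_*\le C\gamma(1+W/\Delta(\gamma))$. For the $\ell_q$ norm with $q\ge2$, we also have $\mathbb E\|\bar\xi\|_*\le Cm^{1/2-1/q}\sqrt W$.*

By (13) and homogeneity, $\rho$ is strictly convex. This proves uniqueness.

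Condition on $X_1,\dots,X_n$. Let $\widehat N$ be the number of indices with $d(x,X_i)\le h$. Suppose that $\widehat N\ge1$, and keep only those indices. By (H4), $W\le C/\widehat N$.

Let $\bar Q=\sum W_iQ_{X_i}$, with expectile $\bar\theta$. By Appendix 7.1, there is a measurable selection $\xi(y)\in\partial\rho(y-\bar\theta)$ with $\int\xi\,d\bar Q=0$. The vectors $\xi_i=\xi(Y_i)$ then satisfy the assumptions of Lemmas 2 and 3. Put $\bar u=\theta-\bar\theta$ and $\widehat u=\widehat\theta_{n,h}-\bar\theta$. The points $\theta$, $\bar\theta$ and $\widehat\theta_{n,h}$ all lie in $T$.

For the bias, integrate (14) against $\bar Q$. Since $\theta$ minimizes $\Psi_{Q_x}$, and $\Psi_{\bar Q}-\Psi_{Q_x}$ is $Lh^k$-Lipschitz on $T$,
$$\Delta(c_1\|\bar u\|)+c_2V(\bar u)\le\Psi_{\bar Q}(\theta)-\Psi_{\bar Q}(\bar\theta)\le Lh^k\|\bar u\|. \tag{15}$$
So $\omega(c_1\|\bar u\|)\le Ch^k$, and (12) gives $\|\bar u\|\le C\epsilon(1+h^k/\omega(\epsilon))$.

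For the stochastic term, average (14) over $a=Y_i-\bar\theta$ and $b=Y_i-\widehat\theta_{n,h}$ with the weights $W_i$. By (3),
$$\Delta(c_1\|\widehat u\|)\le\langle\bar\xi,\widehat u\rangle-c_2\sum W_i\langle\xi_i,\widehat u\rangle^2 .$$
Consequently,
$$\Delta(c_1\|\widehat u\|)+\frac{c_2}2V(\widehat u)\le Z,\qquad \omega(c_1\|\widehat u\|)\le\|\bar\xi\|_*/c_1. \tag{16}$$
By (12), $\|\widehat u\|$ is bounded both by $C\epsilon(1+\sqrt{Z/\Delta(\epsilon)})$ and by $C\epsilon(1+\|\bar\xi\|_*/\omega(\epsilon))$.

Now apply Lemmas 2 and 3. Then integrate over the $X_i$, using Jensen's inequality and the binomial bound $\mathbb E[\widehat N^{-1};\widehat N\ge1]\le2/N_h$. The event $\widehat N=0$ contributes at most $Re^{-N_h}\le RN_h^{-1/2}$. By (5), this term is absorbed in the right sides of (6) and (7). □

**Proof of Lemma 1.** By monotonicity, $v\mapsto\|v_\pm\|$ is convex and at most $\|v\|$. Hence $g=\sqrt\rho$ is convex, positively homogeneous and at most $\|\cdot\|$, so it is $1$-Lipschitz. Every $\xi\in\partial\rho(a)$ has the form $2g(a)\zeta$ with $\zeta\in\partial g(a)$. Thus $\|\xi\|_*\le2\|a\|$.

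By monotonicity again, the left side of (13) is at least $p\Gamma(a_+,b_+)+(1-p)\Gamma(a_-,b_-)$. One of the two distances $\|a_\pm-b_\pm\|$ is at least $\|a-b\|/2$. Dividing the corresponding pair by $R+1$ gives the lower bound $\bar p(R+1)^2\Delta(c_1\|a-b\|)$. Since $\bar p(R+1)^2\ge1$, this proves (13).

Let $A$ be the left side of (14). Since $\rho(\frac{a+b}2)\ge\rho(a)+\frac12\langle\xi,b-a\rangle$, inequality (13) gives $A\ge2\Delta(c_1\|a-b\|)$.

Next put $s=\langle\zeta,b-a\rangle$, so that $g(b)\ge(g(a)+s)_+$ and $\langle\xi,b-a\rangle=2g(a)s$. If $s\ge-g(a)$, then $A\ge s^2$. Otherwise $A\ge2g(a)|s|-g(a)^2\ge g(a)|s|$. As $g(a)$ and $|s|$ are at most $2R+2$, in both cases $A\ge2c_2\langle\xi,b-a\rangle^2$ for a suitable $c_2$. Averaging the two lower bounds on $A$ proves (14). □

**Proof of Lemma 2.** Let $\chi(s)=s-c_2s^2$ and
$$\mathbb G(u)=\sum W_i\big\{\chi(\langle\xi_i,u\rangle)-\mathbb E\chi(\langle\xi_i,u\rangle)\big\}.$$
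Since $\mathbb E\bar\xi=0$, we have $Z=\sup_{\|u\|\le 2R}\{\mathbb G(u)-c_2V(u)/2\}$. Let $S(r)$ be the supremum of $|\mathbb G(u)|$ over $\|u\|\le2R$ with $V(u)\le r^2$.

Put $M=\sum W_i\mathbb E\xi_i\xi_i^\top$, with pseudo-inverse $M^\dagger$. Almost surely, every $\xi_i$ lies in the range of $M$. The maps $s\mapsto W_i\chi(s/W_i)$ vanish at $0$ and are $C$-Lipschitz on the range of values taken by $\langle W_i\xi_i,u\rangle$. Appendix 7.2 gives, with independent random signs $\varepsilon_i$,
$$\mathbb ES(r)^2\le C\,\mathbb E\sup_{u^\top Mu\le r^2}\Big\langle\sum\varepsilon_iW_i\xi_i,u\Big\rangle^2=Cr^2\sum W_i^2\,\mathbb E\,\xi_i^\top M^\dagger\xi_i\le Cr^2mW .$$
Splitting according to the size of $V(u)$ and using Markov's inequality, we obtain
$$\mathbb P(Z>r^2)\le\mathbb P(S(r)>r^2)+\sum_{j\ge1}\mathbb P\Big(S(2^jr)>\frac{c_2}24^{j-1}r^2\Big)\le\frac{CmW}{r^2}.$$
It remains to integrate $\min\{1,CmW/r^2\}$ over $r>0$. □

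**Proof of Lemma 3.** For $s\in\mathbb R^m$, let $u(s)$ minimize $\gamma\rho(u)-\langle s,u\rangle$ over the unit ball. Since $0\le\rho\le1$ there, $\|s\|_*\le\langle s,u(s)\rangle+\gamma$. By (13) and the optimality of $u(s)$ and $u(s')$,
$$2\gamma\Delta(c_1\|u(s)-u(s')\|)\le\|s-s'\|_*\|u(s)-u(s')\| .$$
The second inequality in (12), with $\epsilon=\gamma$, yields
$$\|u(s)-u(s')\|\le C\gamma\big(1+\|s-s'\|_*/\Delta(\gamma)\big).$$

Put $\zeta_i=W_i(\xi_i-\mathbb E\xi_i)$, so that $\bar\xi=\sum\zeta_i$ and $\|\zeta_i\|_*\le CW_i$. Each $\zeta_i$ is centred and independent of $\bar\xi-\zeta_i$. Therefore
$$\mathbb E\langle\bar\xi,u(\bar\xi)\rangle=\sum_i\mathbb E\langle\zeta_i,u(\bar\xi)-u(\bar\xi-\zeta_i)\rangle\le C\gamma(1+W/\Delta(\gamma)),$$
which proves the first bound.

For $\ell_q$ with $q\ge2$, we have $\|\cdot\|_2\le\|\cdot\|_*\le m^{1/2-1/q}\|\cdot\|_2$ and $\mathbb E\|\bar\xi\|_2^2=\sum\mathbb E\|\zeta_i\|_2^2\le CW$. This proves the second bound. □

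**Proof of Theorem 2.** If $\epsilon_n<1$, apply (6) with $h=h(\epsilon)$ and let $\epsilon\downarrow\epsilon_n$. If $\bar\epsilon_n<1$, apply (7) with $h=h(\epsilon)$ and $\gamma=\omega(\epsilon)$, and let $\epsilon\downarrow\bar\epsilon_n$. In the remaining cases, use $\mathcal K_n\le2R$. This proves the upper bound.

The lower bound rests on the following construction.

**Lemma 4.** *For every $\epsilon\in(0,1]$, there are a finitely supported law $P_0$ on the unit ball, an atom $y_0$ of $P_0$, and $\lambda\in(0,1)$ with $\lambda\le C\omega(\epsilon)$, such that $P_1=(1-\lambda)P_0+\lambda\delta_{y_0}$ satisfies $\chi^2(P_1,P_0)\le C\Delta(\epsilon)$, and the expectiles of $P_0$ and $P_1$ are at distance at least $c\epsilon$.*

Let $0<\epsilon<\epsilon_n$ and $h=h(\epsilon)$, so that $N_h\Delta(\epsilon)<1$. Apply Lemma 4 at $\kappa\epsilon$, where $\kappa\in(0,1)$ is a small constant. Define
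$$\beta_h(z)=\big(1-d(x,z)^k/h^k\big)_+,\qquad Q_z^0=P_0,\qquad Q^1_z=P_0+\beta_h(z)(P_1-P_0).$$

Since $k\le1$, we have $|\beta_h(z)-\beta_h(z')|\le d(z,z')^k/h^k$. For $\|y\|\le1$, the maps $t\mapsto\|(y-t)_\pm\|^2$ are $C$-Lipschitz on $T$. By (5), $\lambda\le C\kappa h^k$. So both models belong to $\mathcal M$ if $\kappa$ is small.

By (5) again, the Kullback–Leibler divergence between the two sample laws is at most $N_h\chi^2(P_1,P_0)\le C\kappa^2$. For small $\kappa$, their total variation distance is thus at most $1/2$. The two targets are at distance at least $c\kappa\epsilon$. Apply Appendix 7.3 and let $\epsilon\uparrow\epsilon_n$. □

**Proof of Lemma 4.** We put most of the mass where the score is flattest, and a small mass in the flat direction.

Let $(a,b)$ attain the minimum in (4). Put $v=(a+b)/2$, $u=(a-b)/2$, $w=u/\|u\|$ and $t_0=\epsilon w/2$. The point $t_0$ lies on the segment $[0,u]$. By (11) and convexity,
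$$\Psi_{\mu_v}(t_0)-\Psi_{\mu_v}(0)\le\Delta(\epsilon)/2 .$$

Define
$$w'=-\frac p{1-p}w_++\frac{1-p}pw_-,\qquad A(t)=\rho(w-t)+\rho(w'-t).$$
We claim that $0$ minimizes $A$. We have $w-w'=w_+/(1-p)-w_-/p$. By (2) and monotonicity,
$$p\|(w-t)_+\|^2+(1-p)\|(t-w')_+\|^2\ge\bar p\|(w-w')_+\|^2=\frac p{1-p}\|w_+\|^2,$$
$$(1-p)\|(t-w)_+\|^2+p\|(w'-t)_+\|^2\ge\bar p\|(w'-w)_+\|^2=\frac{1-p}p\|w_-\|^2 .$$
The left sides add up to $A(t)$, and both inequalities are equalities at $t=0$. This proves the claim. A direct expansion also gives, for $0\le s\le1$,
$$A(sw)-A(0)=s^2(\rho(w)+\rho(-w))\le2s^2.$$

Let $\pi=\Delta(\epsilon)/\epsilon^2\le1/4$ and $\tau=4\epsilon/\bar p$, and put
$$\nu_0=\mu_v+\pi(\delta_w+\delta_{w'}),\qquad\nu_1=\nu_0+\pi\tau\delta_w .$$
The expectile of $\nu_0$ is $0$, and $\Psi_{\nu_0}(t_0)-\Psi_{\nu_0}(0)\le\Delta(\epsilon)$.

Let $t_1$ be the expectile of $\nu_1$, and let $f(t)=\rho(w-t)-\rho(w)$. By (2), $f(t_0)=-\rho(w)(\epsilon-\epsilon^2/4)\le-3\bar p\epsilon/4$. From $\Psi_{\nu_1}(t_1)\le\Psi_{\nu_1}(t_0)$ and $\Psi_{\nu_0}(t_1)\ge\Psi_{\nu_0}(0)$, we get
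$$f(t_1)\le f(t_0)+\frac{\Delta(\epsilon)}{\pi\tau}\le-\frac{\bar p\epsilon}2 .$$
By Lemma 1, $f(t)\ge-2\|t\|$ for all $t$. Hence $\|t_1\|\ge\bar p\epsilon/4$.

All the atoms have norm at most $1/\bar p$. Dilate $\nu_0$ and $\nu_1$ by $\bar p$ and normalize them to obtain $P_0$ and $P_1$, with $y_0=\bar pw$. Then $\lambda\le\pi\tau\le C\omega(\epsilon)$ and $P_0\{y_0\}\ge\pi/2$. Finally,
$$\chi^2(P_1,P_0)\le\lambda^2/P_0\{y_0\}\le2\pi\tau^2\le C\Delta(\epsilon).\qquad\square$$

**Proof of Corollary 1.** Let $\epsilon=As_n\in(0,1]$ and $\delta=\Delta(\epsilon)/\epsilon^2$. Suppose that $A\delta\le1/2$ and $4A^2\delta<1$. Then $h=h(\epsilon)$ satisfies $h^k\le s_n/2$, so $N_h\le4/s_n^2$ by the definition of $s_n$. Thus $N_h\Delta(\epsilon)<1$, and $\epsilon_n\ge As_n$.

These conditions always hold for $A=1/2$. If $\Delta_0=0$, they hold for any fixed $A$ and all large $n$, because $s_n\to0$. Both lower bounds now follow from Theorem 2.

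If $\Delta_0>0$, then $\Delta(\epsilon)\ge\Delta_0\epsilon^2$ by (5). The upper bound follows from (7) with $\epsilon=\gamma=h^k+N_h^{-1/2}$ when this number is at most $1$, and from $\mathcal K_n\le2R$ otherwise. □

**Proof of Corollary 2.** Use the two models from the proof of Theorem 2, with $\epsilon=\epsilon_n/2$. Under the first model, the region contains the first target with probability at least $0.9$, and the second with probability at least $0.9-1/2$. So it contains both with probability at least $0.3$. □

**Proof of Theorem 3.** In this proof, constants may depend on $q$, and $q'=q/(q-1)$.

*Step 1: the modulus.* We claim that
$$c\epsilon^q\le\Delta(\epsilon)\le C\epsilon^q. \tag{17}$$
For the upper bound, take $a=e_1/2+\epsilon e_2$ and $b=e_1/2$ when $\epsilon\le1/2$, and use (5) otherwise.

For the lower bound, let $a,b$ lie in the unit ball. Put $H=(\|a\|+\|b\|)/2$, $G=(\|a\|-\|b\|)/2$ and $U=\|a+b\|/2\le H$, so that $\Gamma(a,b)=G^2+H^2-U^2$. Clarkson's inequality and Taylor's formula give
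$$\Big\|\frac{a-b}2\Big\|^q\le\Big(\frac{\|a\|^q+\|b\|^q}2-H^q\Big)+(H^q-U^q)\le\frac{q(q-1)}2G^2+\frac q2(H^2-U^2)\le C\,\Gamma(a,b).$$

*Step 2: the upper bound.* Fix $h$ and put $\epsilon=h^{k/(q-1)}+r_m(N_h)$. We may assume $\epsilon\le1$. If the minimum in (10) is the first term, use (6). If it is the second, use (7) with $B_h=m^{1/2-1/q}N_h^{-1/2}$. If it is the third, use (7) with $\gamma=N_h^{-1/q}$. By (17), the risk is at most $C\epsilon$ in each case.

*Step 3: parameters for the lower bound.* Let $\epsilon$ be one third of the rate in the statement, and let $h=\epsilon^{(q-1)/k}$. Then $r_m(N_h)>\epsilon$. If $m=2$, this gives $N_h\epsilon^q<2$. So $\epsilon_n\ge c\epsilon$ by (17), and Theorem 2 applies.

Let $m\ge3$. The function $r_m$ is continuous and decreases to $0$, and $r_m(1)=1$. So there is $N\ge\max\{1,N_h\}$ with $r_m(N)=\epsilon$. For a small constant $\kappa$, set
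$$J=2\max\{1,\lfloor\min(m-1,N)/2\rfloor\},\qquad\pi=\min\{1/J,\ N^{-1+2/q}\},$$
$$\eta_0=(\pi/N)^{1/(2q-2)},\qquad\eta=\kappa^2\eta_0,\qquad\tau=\kappa(N\pi)^{-1/2}.$$
Then $J\le m-1$, $J\asymp\min(m,N)$ and $N\pi\ge1/2$. Also $\eta_0\le(N\pi)^{-1/2}$, since $\pi^qN^{q-2}\le1$. Substitution gives
$$J^{1/q}\eta_0\asymp\epsilon,\qquad\pi\tau=\kappa\eta_0^{q-1},\qquad\eta^{q-1}\le\kappa\pi\tau,\qquad\eta\le\kappa\tau. \tag{18}$$
For small $\kappa$, we have $\tau\le1/2$ and $E:=2^{q-1}J\eta^q\le1$. The constants below do not depend on $\kappa$.

*Step 4: the laws and their expectiles.* Number the coordinates from $0$. Put $v_j=e_j+\eta(e_1+\dots+e_J)$ for $0\le j\le J$, so that $\|v_j\|\le2$. Split $\{1,\dots,J\}$ into consecutive pairs, and let $\sigma\in\{-1,1\}^J$ range over the vectors that have opposite signs within each pair. Define
$$\nu=\mu_{v_0}+\pi\sum_{j=1}^J\mu_{v_j},\qquad\nu_\sigma=\nu+(1-p)\pi\tau\sum_{j=1}^J\sigma_j\delta_{v_j}.$$
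These positive measures have the same mass $1+J\pi\le2$. We have
$$\Psi_{\nu_\sigma}=\Psi_\nu+(1-p)\pi\tau f_\sigma,\qquad f_\sigma(t)=\sum_{j=1}^J\sigma_j\rho(v_j-t).$$
By (11), $\Psi_\nu$ is minimal at $0$.

Let $t^*=\eta\sum_j\sigma_je_j$, so that $v_j\pm t^*\ge0$ for every $j$. Put
$$A_0=(1+E)^{2/q},\qquad A_1=\big((1+2\eta)^q-(2\eta)^q+E\big)^{2/q}.$$
Then $\|v_0\pm t^*\|^2=A_0$. For $j\ge1$, we have $\|v_j-\sigma_jt^*\|^2=A_0$ and $\|v_j+\sigma_jt^*\|^2=A_1$. Moreover $A_0\le1+E$ and $A_1\le(1+2\eta)^2+E$, while $\|v_0\|\ge1$ and $\|v_j\|\ge1+\eta$ for $j\ge1$. By (11) and (18),
$$\Psi_\nu(t^*)-\Psi_\nu(0)\le C(E+J\pi\eta^2)\le C\kappa\,\pi\tau J\eta .$$

Since $(1+s)^q-s^q\ge1+s$ for $s\ge0$, and $A_0,A_1\in[1,C]$, we have $A_1-A_0\ge c\eta$. Therefore
$$f_\sigma(t^*)=-pJ(A_1-A_0)/2\le-cJ\eta.$$
Let $t^\sigma$ be the expectile of $\nu_\sigma$. Comparing it with $t^*$, as in Lemma 4, gives $f_\sigma(t^\sigma)\le-(c-C\kappa)J\eta$.

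By uniqueness and permutation symmetry, there are numbers $\alpha_{1}$ and $\alpha_{-1}$, independent of $\sigma$, such that $t^\sigma_j=\alpha_{\sigma_j}$ for $1\le j\le J$. For a pair $(j,j')$, let $\Pi$ exchange the two coordinates. Then $\rho(v_{j'}-t)=\rho(v_j-\Pi t)$. Since $\|t^\sigma\|\le2R$, it follows that $|f_\sigma(t^\sigma)|\le CJ|\alpha_1-\alpha_{-1}|$. So, for small $\kappa$,
$$|\alpha_1-\alpha_{-1}|\ge c\eta. \tag{19}$$

*Step 5: the Hölder condition.* Let $\psi(a)=\|a_\pm\|^2$, with either sign. By Appendix 7.4, $\nabla\psi$ is $C$-Lipschitz from $\ell_q$ to $\ell_{q'}$. For a pair $(j,j')$, symmetry gives
$$\nabla\psi(v_j-t)-\nabla\psi(v_{j'}-t)=(I-\Pi)\nabla\psi(v_j-t)+\Pi\big[\nabla\psi(v_j-t)-\nabla\psi(v_j-\Pi t)\big].$$
For $\|t\|\le2R$, the first term is bounded and supported on $\{j,j'\}$. The second has $\ell_{q'}$ norm at most $C(|t_j|+|t_{j'}|)$. Sum over the disjoint pairs and use $\sum_{j=1}^J|t_j|\le J^{1/q'}\|t\|$. We find that $t\mapsto\sum_j\sigma_j\psi(v_j-t)$ is $CJ^{1/q'}$-Lipschitz on $\{\|t\|\le2R\}$.

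Dilate $\nu$ and $\nu_\sigma$ by $1/2$ and normalize them, which gives laws $P$ and $P_\sigma$ on the unit ball. Put $Q_z^\sigma=P+\beta_h(z)(P_\sigma-P)$. By (18), $\Psi^\pm_{P_\sigma}-\Psi^\pm_P$ is Lipschitz on $T$ with constant
$$C\pi\tau J^{1/q'}=C\kappa(J^{1/q}\eta_0)^{q-1}\le C\kappa h^k .$$
For small $\kappa$, all these models therefore belong to $\mathcal M$. Their targets are the points $t^\sigma/2$.

*Step 6: testing.* Suppose that $\sigma$ and $\sigma'$ differ on exactly one pair. Then $Q^\sigma_z$ and $Q_z^{\sigma'}$ differ only at two atoms, and $\chi^2(Q_z^\sigma,Q_z^{\sigma'})\le C\pi\tau^2\beta_h(z)^2$. The Kullback–Leibler divergence between the sample laws is thus at most $CN\pi\tau^2=C\kappa^2$.

For small $\kappa$, Appendix 7.3 and (19) show that, for any estimator and any $1\le j\le J$, the average over $\sigma$ of $\mathbb E_\sigma|\widetilde\theta_j-t_j^\sigma/2|$ is at least $c\eta$. Since $\|u\|\ge J^{-1/q'}\sum_{j=1}^J|u_j|$, we conclude from (18) that
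$$\mathcal R_n\ge cJ^{1/q}\eta\ge c\kappa^2\epsilon.\qquad\square$$

**Proof of Proposition 2.** The strictly convex function $\rho$ is differentiable almost everywhere. For $\|u\|=1$, the set where $\langle\nabla\rho,u\rangle=0$ meets each line parallel to $u$ at most once, so it is Lebesgue null. Hence there is $s>0$ such that
$$\mathrm{Leb}\{a:\|a\|\le R+1,\ |\langle\nabla\rho(a),u\rangle|\le2s\}\le1/(2D).$$
Since $\nabla\rho$ is bounded on this ball, the same inequality holds with $s$ in place of $2s$ for all directions near $u$. By compactness, one value of $s$ then works for all unit vectors.

In the proof of Proposition 1, $\bar Q$ has a density bounded by $D$. So $V(u)\ge s^2\|u\|^2/2$ for all $u$. Now (15) gives $\|\bar u\|\le Ch^k$, and (16) gives $\|\widehat u\|\le C\sqrt Z$. Apply Lemma 2 and integrate over the $X_i$ as before. □

## 7. Appendix

### 7.1. Subgradients of an expectation

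Let $\rho$ be a finite convex function on $\mathbb R^m$, let $Q$ be a law with bounded support, and let $t$ minimize $\int\rho(y-\cdot)\,Q(dy)$. Then there is a measurable $\xi$ such that $\xi(y)\in\partial\rho(y-t)$ for $Q$-almost every $y$ and $\int\xi\,dQ=0$ [19].

### 7.2. Symmetrization and contraction

Let the $\zeta_i$ be independent bounded random vectors, let $U\subset\mathbb R^m$ be bounded, and let the $\chi_i$ be $A$-Lipschitz functions vanishing at $0$. With independent random signs $\varepsilon_i$, Lemma 6.3 and Theorem 4.12 of [11] give
$$\mathbb E\sup_{u\in U}\Big|\sum_i\{\chi_i(\langle\zeta_i,u\rangle)-\mathbb E\chi_i(\langle\zeta_i,u\rangle)\}\Big|^2\le16A^2\,\mathbb E\sup_{u\in U}\Big\langle\sum_i\varepsilon_i\zeta_i,u\Big\rangle^2 .$$

### 7.3. Two-point bound

Suppose that two sample laws are at total variation distance $\delta$ and that their parameters are at distance $r$. Then the two expected errors of any estimator add up to at least $r(1-\delta)$. Moreover $2\delta^2\le\mathrm{KL}\le\chi^2$, and $\mathrm{KL}$ is additive over independent observations [22, Chapter 2].

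### 7.4. Inequalities in $\ell_q$

For $1<q\le2$, we have $\Gamma(a,b)\ge(q-1)\|a-b\|^2/4$ [2]. For $2\le q<\infty$, Clarkson's inequality [5] states that
$$\Big\|\frac{a+b}2\Big\|^q+\Big\|\frac{a-b}2\Big\|^q\le\frac{\|a\|^q+\|b\|^q}2.$$

In the latter range, the Hessian of $\|\cdot\|^2$ at $a\ne0$ is nonnegative. Its quadratic form at $u$ is at most $2(q-1)\|a\|^{2-q}\sum_j|a_j|^{q-2}u_j^2$, which is at most $2(q-1)\|u\|^2$ by Hölder's inequality. So the gradient $\mathcal J$ of $\|\cdot\|^2$ is $2(q-1)$-Lipschitz from $\ell_q$ to $\ell_{q'}$. The gradient of $a\mapsto\|a_\pm\|^2$ is $\pm\mathcal J(a_\pm)$, and it has the same property.

## References

[1] A. Ahidar-Coutrix, T. Le Gouic, Q. Paris, Convergence rates for empirical barycenters in metric spaces: curvature, convexity and extendable geodesics, Probab. Theory Related Fields 177 (2020) 323–368.

[2] K. Ball, E. A. Carlen, E. H. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, Invent. Math. 115 (1994) 463–482.

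[3] O. Bousquet, A. Elisseeff, Stability and generalization, J. Mach. Learn. Res. 2 (2002) 499–526.

[4] G. Chagny, A. Roche, Adaptive and minimax estimation of the cumulative distribution function given a functional covariate, Electron. J. Stat. 8 (2014) 2352–2404.

[5] J. A. Clarkson, Uniformly convex spaces, Trans. Amer. Math. Soc. 40 (1936) 396–414.

[6] E. Di Bernardino, T. Laloë, C. Pakzad, Estimation of extreme $L^1$-multivariate expectiles with functional covariates, arXiv:2303.16848 (2023).

[7] F. Ferraty, P. Vieu, Nonparametric Functional Data Analysis, Springer, New York, 2006.

[8] E. Hazan, A. Agarwal, S. Kale, Logarithmic regret algorithms for online convex optimization, Mach. Learn. 69 (2007) 169–192.

[9] A. Juditsky, Y. Nesterov, Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization, Stoch. Syst. 4 (2014) 44–80.

[10] T. Koren, K. Levy, Fast rates for exp-concave empirical risk minimization, Advances in Neural Information Processing Systems 28 (2015).

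[11] M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, Berlin, 1991.

[12] T. Liang, A. Rakhlin, K. Sridharan, Learning with square loss: localization through offset Rademacher complexity, Conference on Learning Theory (2015).

[13] A. Mas, Lower bound in regression for functional data by representation of small ball probabilities, Electron. J. Stat. 6 (2012) 1745–1778.

[14] V. Maume-Deschamps, D. Rullière, K. Said, Multivariate extensions of expectiles risk measures, Depend. Model. 5 (2017) 20–44; arXiv:1609.07637.

[15] M. Mohammedi, S. Bouzebda, A. Laksaci, The consistency and asymptotic normality of the kernel type expectile regression estimator for functional data, J. Multivariate Anal. 181 (2021) 104673.

[16] W. K. Newey, J. L. Powell, Asymmetric least squares estimation and testing, Econometrica 55 (1987) 819–847.

[17] N. Puchkin, N. Zhivotovskiy, Exploring local norms in exp-concave statistical learning, Conference on Learning Theory (2023); arXiv:2302.10726.

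[18] A. Ramdas, A. Singh, Optimal rates for stochastic convex optimization under Tsybakov noise condition, International Conference on Machine Learning (2013).

[19] R. T. Rockafellar, R. J.-B. Wets, On the interchange of subdifferentiation and conditional expectation for convex functionals, Stochastics 7 (1982) 173–182.

[20] C. Schötz, Convergence rates for the generalized Fréchet mean via the quadruple inequality, Electron. J. Stat. 13 (2019) 4280–4345.

[21] R. Talbut, A. McCormack, A. Monod, On the uniqueness of Fréchet means for polytope norms, arXiv:2603.15785 (2026).

[22] A. B. Tsybakov, Introduction to Nonparametric Estimation, Springer, New York, 2009.
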